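# The Price of Fisher Non-Degeneracy in (Variance-Reduced) Natural Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of globally convergent policy optimization depends on the smallest eigenvalue $\mu_F$ of the Fisher information matrix. Let the policy have $d$ parameters and a score that is bounded by $G$ and $M$-Lipschitz, and put $\kappa=G^2/\mu_F\ge d$. Compatible function approximation is required only at policies that are no worse than the initial one. Then: i) every algorithm needs $\tilde\Omega(\sqrt d\,\kappa^2\varepsilon^{-2})$ trajectories to come within a small $\varepsilon$ of the approximation floor; ii) a variance-reduced natural policy gradient method with truncated importance weights needs $\tilde O\big((\sqrt d+(M/G^2)^{1/3}d^{2/3})\kappa^2\varepsilon^{-2}\big)$ trajectories; iii) if compatibility is replaced by the gradient domination inequality that it implies, the lower bound rises to $\tilde\Omega(\kappa^3\varepsilon^{-2})$ in polylogarithmic dimension. The first two bounds match in $\mu_F$ and $\varepsilon$, and they also match in $d$ when $M=G^2/\sqrt d$.

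## 1 Introduction

Policy gradient (PG) and natural PG (NPG) methods optimize a nonconcave objective, so their global guarantees rest on properties of the policy class. Liu, Zhang, Başar and Yin [1] combined two such properties. The Fisher information matrix is bounded below by $\mu_FI$, and the score functions approximate the advantage function in the transferred sense of [2]. They obtained an $O(\varepsilon^{-3})$ sample complexity for NPG and for a variance-reduced version, SRVR-NPG, and suggested that faster variance-reduced NPG methods may exist.

The dependence on $\varepsilon$ has since been settled at $\varepsilon^{-2}$ [3, 4, 5]. The dependence on $\mu_F$ is usually hidden in the constants, although $\kappa=G^2/\mu_F$ is always at least the number of parameters. The recent upper bound of [5] scales as $\kappa^3\varepsilon^{-2}$, while the accompanying lower bound does not grow with $\kappa$.

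To make this question meaningful, the assumptions need one change. Naskar et al. [6] showed that if both hold on all of $\mathbb R^d$, then every policy in the class is already within the approximation floor. We therefore impose compatibility only on the superlevel set of the initial policy, as [7] does for the Polyak–Łojasiewicz condition.

**Contributions.** First, we construct finite MDPs on which any algorithm, with arbitrary behavior policies and unlimited computation, needs $\tilde\Omega(\sqrt d\,\kappa^2\varepsilon^{-2})$ trajectories. Second, we modify SRVR-NPG so that it attains this rate at the smoothness level of the construction, and comes within a factor $d^{1/6}$ of it for all $M\le G^2$. Third, we show that no analysis through gradient domination alone can attain this rate. Table 1 summarizes the bounds.

| Result | Trajectories |
|---|---|
| NPG, SRVR-NPG [1] | $O(\varepsilon^{-3})$, with $\kappa$ treated as a constant |
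| HARPG [3], ANPG [4] | $\tilde O(\varepsilon^{-2})$, with $\kappa$ treated as a constant |
| Upper bound of [5] | $\tilde O(\kappa^3\varepsilon^{-2})$ |
| Lower bound of [5] | $\Omega(\varepsilon^{-2})$ |
| **Theorem 4.4** | $\tilde O\big((\sqrt d+M^{1/3}d^{2/3})\,\kappa^2\varepsilon^{-2}\big)$ |
| **Theorem 4.5** ($M\ge d^{-1/2}$) | $\tilde\Omega(\sqrt d\,\kappa^2\varepsilon^{-2})$ |
| **Theorem 4.6** (gradient domination only) | $\tilde\Omega(d^{-1/2}\kappa^3\varepsilon^{-2})$ |

*Table 1: Trajectories needed to come within $\varepsilon\le1/\kappa$ of the approximation floor, for $G=1$, $M\le1$ and a fixed discount factor. See App. A for the earlier bounds.*

**Related Work.**

**Global Convergence of (Natural) PG.** Many analyses after [1] go through a gradient domination inequality derived in [8]; see [3, 5, 9]. The one-sided form of compatibility that we use is taken from [6].

**Variance Reduction.** Our recursive estimator is of the SARAH/SPIDER type [10, 11], which was brought to PG in [12] and to NPG in [1]. Truncating an importance weight and correcting the remainder under the current policy is an idea from ACER [13]. Our analysis adds a bound on that remainder in terms of the Fisher length of the optimization path.

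**Lower Bounds.** The bounds of [7, 14, 15] concern gradient oracles or black-box feedback, and [16] treats tabular MDPs. In our setting the learner knows the policy class and sees states and actions, so one trajectory carries information about every parameter. We borrow the idea of a chain of secrets from [14, 17], and that of hiding an ascent direction in a narrow cone from [18]. We arrange the secrets as a binary counter. This keeps the dimension below $\kappa$, and it keeps the largest and smallest slopes within a polylogarithmic factor of each other.

## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider an MDP with discount factor $\gamma\in(0,1)$, rewards in $[-R,R]$ and initial distribution $\rho$. For a policy $\pi$, let $J(\pi)$ be its expected discounted return, $A^\pi$ its advantage function, and $\nu^\pi$ its normalized discounted state-action visitation measure. Write $J^\star=\max_\pi J(\pi)$ and $J(\theta)=J(\pi_\theta)$ for $\theta\in\mathbb R^d$.

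An *algorithm* knows the class $\{\pi_\theta\}$ and an initial parameter $\theta^0$. It samples trajectories from $\rho$, choosing its actions by any adaptive rule, and returns a parameter $\theta_{\rm out}$.

### 2.2 (Natural) Policy Gradient Methods

Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The Fisher information matrix and the NPG direction are
$$F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top],\qquad w_\star^\theta=F(\theta)^{-1}\nabla J(\theta).$$
We write $\|u\|_F^2=u^\top Fu$. The next two assumptions are those of [1].

**Assumption 2.1.** $F(\theta)\succeq\mu_FI_d$ for all $\theta\in\mathbb R^d$.

**Assumption 2.2.** For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded by $G$ in norm and is $M$-Lipschitz.

Taking traces gives $d\le\kappa:=G^2/\mu_F$. Rescaling $\theta$ turns $(G,M,\mu_F)$ into $(1,M/G^2,1/\kappa)$, so **we set $G=1$ from now on**.

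## 3 A Truncated Variance-Reduced NPG Method

We stop each trajectory after every step with probability $1-\gamma$, and after $H$ steps at the latest. Let $p_\theta$ be its law, $\mathcal R(\tau)$ the sum of its rewards, and $\Psi_\theta(\tau)$ the sum of its scores. The $H$-step discounted return $J^H$ satisfies $\nabla J^H(\theta)=\mathbb E_{p_\theta}[\mathcal R\Psi_\theta]$.

For an anchor $\bar\theta$, let $\omega_\theta=p_\theta/p_{\bar\theta}$. Let $\varphi(\omega)$ equal $1$ for $\omega\le2$, equal $0$ for $\omega\ge4$, and be linear in $\log\omega$ in between. Define
$$g_{\rm old}(\tau|\theta)=\omega_\theta\,\varphi(\omega_\theta)\,\mathcal R\Psi_\theta,\qquad g_{\rm new}(\tau|\theta)=(1-\varphi(\omega_\theta))\,\mathcal R\Psi_\theta.$$
Then
$$\nabla J^H(\theta)=\mathbb E_{p_{\bar\theta}}[g_{\rm old}(\tau|\theta)]+\mathbb E_{p_\theta}[g_{\rm new}(\tau|\theta)].\tag{1}$$
The first term has bounded weights, so one batch serves for a whole epoch. The second involves only trajectories that the anchor covers poorly, and we track it recursively.

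> **Algorithm 1 (Truncated SRVR-NPG).**
> **Input:** number of steps $S$, epoch length $m$, refresh period $q$, stepsize $\eta$, tolerance $\xi$, batch sizes $N,N',B,N_F$, horizon $H$, parameter $\theta^0$.
>
> For $k=0,\dots,S-1$, with $t=k\bmod m$:
> 1. If $t=0$, set $\bar\theta=\theta^k$ and store $N$ trajectories from $p_{\bar\theta}$.
> 2. Let $u_{\rm old}$ be the average of $g_{\rm old}(\tau|\theta^k)$ over this stored batch.
> 3. If $q$ divides $t$, let $u_{\rm new}$ be the average of $g_{\rm new}(\tau|\theta^k)$ over $N'$ fresh trajectories from $p_{\theta^k}$. Otherwise add to $u_{\rm new}$ the average, over $B$ fresh trajectories from $p_{\theta^k}$, of
> $$g_{\rm new}(\tau|\theta^k)-\frac{p_{\theta^{k-1}}(\tau)}{p_{\theta^k}(\tau)}\,g_{\rm new}(\tau|\theta^{k-1}).\tag{2}$$
> 4. Set $u^k=u_{\rm old}+u_{\rm new}$. Let $\hat F_k$ be the average of $\psi_{\theta^k}\psi_{\theta^k}^\top$ over $N_F$ fresh draws from $\nu^{\pi_{\theta^k}}$, each costing one trajectory.
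> 5. If $\hat F_k$ is singular or $\|u^k\|_{\hat F_k^{-1}}\le\xi/2$, return $\theta^k$.
> 6. Set $\theta^{k+1}=\theta^k+\eta\,\hat F_k^{-1}u^k/\|u^k\|_{\hat F_k^{-1}}$.
>
> Return $\theta^S$.

## 4 Theoretical Results

Fix an optimal policy with visitation measure $\nu^\star$ and a number $b\ge0$, the *floor*. Define the residual
$$\mathcal E_\theta(s,a)=A^{\pi_\theta}(s,a)-(1-\gamma)\langle w_\star^\theta,\psi_\theta(s,a)\rangle .$$

**Assumption 4.1.** $\mathbb E_{\nu^\star}[\mathcal E_\theta]\le(1-\gamma)b$ whenever $J(\theta)\ge J(\theta^0)$.

**Assumption 4.2.** $\mathbb E_{\nu^\star}[\mathcal E_\theta^2]\le(1-\gamma)^2b^2$ whenever $J(\theta)\ge J(\theta^0)$.

Assumption 4.2 is the transferred error assumption of [1] restricted to the superlevel set, with $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$. By Jensen's inequality it implies Assumption 4.1.

### 4.1 A Framework Based on Fisher Length

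The performance difference lemma [19] states that $\mathbb E_{\nu^\star}[A^{\pi_\theta}]=(1-\gamma)(J^\star-J(\theta))$. Under Assumptions 2.1, 2.2 and 4.1, every $\theta$ in the superlevel set therefore satisfies
$$J^\star-J(\theta)-b\le\langle\mathbb E_{\nu^\star}\psi_\theta,\,F(\theta)^{-1}\nabla J(\theta)\rangle\le\sqrt\kappa\,\|\nabla J(\theta)\|_{F(\theta)^{-1}}.\tag{3}$$
Passing to the Euclidean norm gives the usual gradient domination inequality
$$J^\star-J(\theta)-b\le\kappa\|\nabla J(\theta)\|.\tag{4}$$
We work with (3) instead. Let $L_J$ be the smoothness constant of $J$.

**Proposition 4.3.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and take*
$$\xi=\frac{\varepsilon}{\sqrt\kappa},\qquad \eta\le\frac{\xi}{8L_J\kappa},\qquad S=\Big\lceil\frac{4\sqrt\kappa}{\eta}\log\Big(2+\frac{2R}{(1-\gamma)\varepsilon}\Big)\Big\rceil .$$
*Suppose that every executed step of Algorithm 1 satisfies*
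$$\tfrac12F(\theta^k)\preceq\hat F_k\preceq2F(\theta^k),\qquad\|u^k-\nabla J(\theta^k)\|_{F(\theta^k)^{-1}}\le\xi/20.\tag{5}$$
*Then $J^\star-J(\theta_{\rm out})\le b+\varepsilon$.*

The proof is in App. C. Informally, the rate arises as follows. The path has Fisher length about $\sqrt\kappa$, and one gradient estimate of accuracy $\xi$ costs about $d\kappa/\varepsilon^2$ trajectories. After a move of Fisher length $\sqrt{d/\kappa}$, only about a $d/\kappa$ fraction of trajectories is poorly covered by the anchor. Each has squared score at most about $\kappa$ in the $F^{-1}$-norm, so together they contribute variance $d$, the same as the anchor batch. Hence $\kappa/\sqrt d$ anchors should suffice. The lower bound forces that many estimates to be made one after another.

### 4.2 Sample Complexity Results

**Theorem 4.4.** *Let Assumptions 2.1, 2.2 and 4.1 hold with $0<M\le1$, and let $\varepsilon\le1/\kappa$ and $\delta\in(0,1)$. With the parameters in App. D, Algorithm 1 achieves $J^\star-J(\theta_{\rm out})\le b+\varepsilon$ with probability at least $1-\delta$. It samples*
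$$\tilde O\Big(\big(\sqrt d+M^{1/3}d^{2/3}\big)\frac{\kappa^2}{\varepsilon^2}\Big)$$
*trajectories, where $\tilde O$ hides polynomial factors in $1+R$, $(1-\gamma)^{-1}$ and $\log(2\kappa/(\varepsilon\delta))$.*

**Remark.** No bound on the variance of the importance weights is needed. Taking $\delta$ proportional to $\varepsilon$ gives the same rate in expectation.

For the lower bounds, let $C_0$ be a sufficiently large absolute constant and let $\iota=\log^{C_0}(\kappa/\varepsilon)$. We consider the range
$$\gamma=\tfrac12,\quad R=1,\quad\kappa\ge C_0,\quad\iota\le d\le\kappa/\iota,\quad\varepsilon\le1/\kappa,\quad\varepsilon\le b\le1.\tag{6}$$

**Theorem 4.5.** *Under (6), there are a policy class and a finite family of finite MDPs satisfying Assumptions 2.1, 2.2 and 4.1, with $\mu_F=1/\kappa$ and $M=d^{-1/2}$, for which the following holds. Any algorithm that samples at most $\sqrt d\,\kappa^2/(\iota\varepsilon^2)$ trajectories has*
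$$J^\star-\mathbb E[J(\theta_{\rm out})]\ge b+3\varepsilon$$
*on some member of the family. If $b\ge\iota\varepsilon$, the family also satisfies Assumption 4.2.*

**Remark.** For $M=d^{-1/2}$, Theorems 4.4 and 4.5 give the minimax rate $\tilde\Theta(\sqrt d\,\mu_F^{-2}\varepsilon^{-2})$. In the largest admissible dimension this is $\tilde\Theta(\mu_F^{-5/2}\varepsilon^{-2})$. For $M=1$, the worst case over $d$ lies between $\mu_F^{-5/2}\varepsilon^{-2}$ and $\mu_F^{-8/3}\varepsilon^{-2}$, up to logarithms.

**Remark.** The degeneracy found in [6] does not occur here. For $b=\varepsilon$, the initial gap in the construction is at least $8b$.

**Theorem 4.6.** *Suppose that Assumption 4.1 is replaced by the requirement that (4) hold on the superlevel set. Then the first assertion of Theorem 4.5 holds with the larger budget $\kappa^3/(\iota\sqrt d\,\varepsilon^2)$.*

**Remark.** In polylogarithmic dimension, gradient domination thus requires $\tilde\Omega(\kappa^3\varepsilon^{-2})$ trajectories, which is the order obtained in [5]. Compatibility requires only $\tilde O(\kappa^2\varepsilon^{-2})$. The step from (3) to (4) loses a factor $\kappa$ that no algorithm can recover.

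## 5 Concluding Remarks

Under localized compatibility, the sample complexity is quadratic in $1/\mu_F$ at a given dimension, and a variance-reduced NPG method attains this dependence. Three questions remain open:

- A factor of at most $d^{1/6}$ separates our bounds when $d^{-1/2}<M\le1$.
- Under the mean-square Assumption 4.2, the lower bound needs $\varepsilon$ to be a polylogarithmic factor below the floor.
- We have not treated dimensions below $\iota$ or optimized the dependence on the horizon.

---

# Supplementary Materials

## A Derivation of Previous Complexity Bounds

The upper bound of [5] is $\tilde O(\chi^3R^2(1-\gamma)^{-4}\varepsilon^{-2})$, where $\chi$ is the gradient domination constant on the whole feasible set. Inequality (4) gives $\chi=\kappa$. The lower bound stated there is $\Omega(R^2(1-\gamma)^{-2}\varepsilon^{-2})$.

The bounds of [1, 4] also involve the KL divergence between an optimal policy and the initial one. We do not assume that this divergence is bounded. In our hard instances it can be taken polynomial in $\kappa$.

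## B Helper Lemmas

**Lemma B.1** ([1, Lemma B.1]). *Under Assumption 2.2 with $G=1$, $J$ is $L_J$-smooth with $L_J=\frac{MR}{(1-\gamma)^2}+\frac{2R}{(1-\gamma)^3}$, and*
$$\|\nabla J^H-\nabla J\|\le R\Big(\frac{H+1}{1-\gamma}+\frac{\gamma}{(1-\gamma)^2}\Big)\gamma^H.$$

**Lemma B.2** (Bernstein form of [20, Theorem 3.4]). *Let $X_i$ be martingale differences in a Euclidean space, with $\|X_i\|\le a$ and $\sum_i\mathbb E_{i-1}\|X_i\|^2\le V$ almost surely. Then*
$$\Pr\Big(\max_k\Big\|\sum_{i\le k}X_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2at/3}\Big).$$

**Lemma B.3** (matrix Chernoff bound [21]). *Let $Y_1,\dots,Y_n$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $\kappa$. Their average lies between $I/2$ and $2I$, except with probability at most $2d\,e^{-n/(8\kappa)}$.*

## C Proof of Proposition 4.3

We show inductively that $J(\theta^k)$ is nondecreasing, so that (3) applies at every iterate. Write $F=F(\theta^k)$ and $a=\|u^k\|_{\hat F_k^{-1}}$.

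If $a\le\xi/2$, then (5) gives $\|\nabla J(\theta^k)\|_{F^{-1}}\le\xi/\sqrt2+\xi/20\le\xi$. The claim then follows from (3).

Otherwise the gradient error is at most $\sqrt2\xi/20\le a/7$ in the $\hat F_k^{-1}$-norm, and hence $\|\nabla J(\theta^k)\|_{F^{-1}}\le2a$. The step $\Delta=\theta^{k+1}-\theta^k$ satisfies
$$\|\Delta\|_F^2\le2\eta^2,\qquad\|\Delta\|^2\le2\kappa\eta^2.\tag{7}$$
By smoothness and (3),
$$J(\theta^{k+1})-J(\theta^k)\ge\tfrac67\eta a-L_J\kappa\eta^2\ge\tfrac12\eta a\ge\frac{\eta}{4\sqrt\kappa}\big(J^\star-J(\theta^k)-b\big).$$
So $J$ increases, and the positive part of $J^\star-J-b$ shrinks by a factor $e^{-\eta/(4\sqrt\kappa)}$ or better at each step. It is initially at most $2R/(1-\gamma)$, so $S$ steps suffice. ∎

## D Proof of Theorem 4.4

Let $\iota_0=\frac{2+R}{1-\gamma}\log\frac{\kappa(3+R)}{(1-\gamma)\varepsilon\delta}$. We write $X\lesssim Y$ if $X\le\iota_0^{C}Y$ for an absolute constant $C$. By Lemma B.1 there is an $H\lesssim1$ with
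$$\gamma^H\le\frac1{2\kappa},\qquad\|\nabla J^H-\nabla J\|\le\frac{\xi}{60\sqrt\kappa}.$$
Let $\Lambda$ be a sufficiently large absolute power of $\iota_0$. The constants in $\lesssim$ will not depend on that power. Take $\xi$ and $S$ as in Proposition 4.3, and set
$$D=\min\{\sqrt d,(d/M)^{1/3}\},\quad\eta=\frac{\xi}{\Lambda\kappa},\quad m=\Big\lceil\frac{D}{\sqrt\kappa\,\eta}\Big\rceil,\quad q=\Big\lceil\frac m{1+MD}\Big\rceil,$$
$$N=\lceil\Lambda d/\xi^2\rceil,\quad N'=\lceil\Lambda D^2/\xi^2\rceil,\quad B=\lceil N'/q\rceil,\quad N_F=\lceil\Lambda\kappa\rceil .$$
Then $m\eta\le2D/\sqrt\kappa$ and $q(1+MD)\le2m$. We verify (5).

**The Fisher estimates.** Since $\psi^\top F^{-1}\psi\le\kappa$, Lemma B.3 gives the first half of (5) at all steps, except with probability $\delta/3$. For the rest of the analysis we stop the process at the first failure. Every step taken then satisfies (7).

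The scores along a trajectory are martingale differences. Hence $\mathcal I(\theta):=\mathbb E_{p_\theta}[\Psi_\theta\Psi_\theta^\top]$ equals $\sum_{t<H}\gamma^t\,\mathbb E[\psi_\theta\psi_\theta^\top(s_t,a_t)]$, and
$$\tfrac12F(\theta)\preceq(1-\gamma)\mathcal I(\theta)\preceq F(\theta).\tag{8}$$
Also $|\mathcal R|\le HR$, $\|\Psi_\theta\|\le H$, and $\Psi_\theta$ is $HM$-Lipschitz.

**Bounding the poorly covered mass.** Let $\Delta=\theta^k-\theta^{k-1}$ and $\ell=\log(p_{\theta^k}/p_{\theta^{k-1}})$. By (7),
$$|\ell|\le H\|\Delta\|\le1,\qquad|\ell-\langle\Psi_{\theta^{k-1}},\Delta\rangle|\le H\kappa\eta^2\le\eta .$$
Together with (7) and (8), this gives $\mathbb E[\ell^2]\lesssim\eta^2$ under both $p_{\theta^{k-1}}$ and $p_{\theta^k}$. Since $|e^{\ell/2}-1|\le|\ell|$, we obtain $\|\sqrt{p_{\theta^k}}-\sqrt{p_{\theta^{k-1}}}\|_{L^2}\lesssim\eta$.

On the set $\{\omega_{\theta^k}\ge2\}$ we have $\sqrt{p_{\theta^k}}-\sqrt{p_{\bar\theta}}\ge\frac14\sqrt{p_{\theta^k}}$. The triangle inequality over the epoch therefore yields
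$$p_{\theta^k}(\omega_{\theta^k}\ge2)\lesssim(m\eta)^2\lesssim D^2/\kappa.\tag{9}$$

**Bounding the error of $u_{\rm new}$.** With $\varphi_k=\varphi(\omega_{\theta^k})$, expression (2) equals
$$\mathcal R\Big[(1-\varphi_k)(\Psi_{\theta^k}-\Psi_{\theta^{k-1}})+\big(1-\varphi_k-e^{-\ell}(1-\varphi_{k-1})\big)\Psi_{\theta^{k-1}}\Big].$$
Since $|\varphi_k-\varphi_{k-1}|\le2|\ell|$, its norm is $\lesssim M\|\Delta\|\mathbf 1\{\omega_{\theta^k}\ge2\}+|\ell|$. So it is $\lesssim\sqrt\kappa\,\eta$ pointwise, and by (9) its second moment is $\lesssim\eta^2(1+MD)^2$. A single sample of $g_{\rm new}$ has norm $\lesssim1$ and second moment $\lesssim D^2/\kappa$.

Between refreshes, the error of $u_{\rm new}$ is thus a martingale with increments $\lesssim1/N'+\sqrt\kappa\eta\lesssim\xi/(\Lambda\sqrt\kappa)$. Its total conditional variance is
$$\lesssim\frac{D^2}{\kappa N'}+\frac{q\eta^2(1+MD)^2}{B}\lesssim\frac{D^2}{\kappa N'}\le\frac{\xi^2}{\Lambda\kappa}.$$
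By Lemma B.2 and a union bound, this error is always at most $\xi/(60\sqrt\kappa)$ in Euclidean norm, except with probability $\delta/3$. It is then at most $\xi/60$ in the $F(\theta^k)^{-1}$-norm.

**Bounding the error of $u_{\rm old}$.** The iterates depend on the stored batch, so we bound the error uniformly over the ball of radius $3D$ about $\bar\theta$. By (7), this ball contains the whole epoch.

Fix $\theta$ and a vector $y$ with $\|y\|_{\mathcal I(\theta)}=1$. Since $\omega\varphi(\omega)\le4$, the variable $\langle y,g_{\rm old}(\tau|\theta)\rangle$ has absolute value $\lesssim\sqrt\kappa$. Its second moment under $p_{\bar\theta}$ is $\lesssim\mathbb E_{p_\theta}\langle y,\Psi_\theta\rangle^2=1$.

Take an $\eta$-net of the ball, of size at most $(9D/\eta)^d$. For each net point take a $\frac12$-net of such vectors $y$, of size at most $5^d$. By Lemma B.2, except with probability $\delta/3$, the $\mathcal I(\theta)^{-1}$-norm of the error at all net points of all epochs is
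$$\lesssim\sqrt{\frac{d\log\Lambda}{N}}+\frac{\sqrt\kappa\,d\log\Lambda}{N}\lesssim\frac{\xi\log\Lambda}{\sqrt\Lambda}.$$

Both $g_{\rm old}(\tau|\cdot)$ and $\mathcal I(\cdot)$ have Lipschitz constant $\lesssim1$, and $\mathcal I\succeq I/(2\kappa)$. Moving to the nearest net point therefore changes the norm by at most a factor $2$, and changes the error by $\lesssim\sqrt\kappa\eta\le\xi/\Lambda$. By (8), the error is at most $\xi/60$ in the $F(\theta)^{-1}$-norm throughout the ball.

Adding the two estimation errors and the truncation error, and using (1), we obtain (5).

**Counting trajectories.** We have $S=\tilde O(\kappa^2/\varepsilon)$, $S/m=\tilde O(\kappa/D)$ and $S/q=\tilde O(\kappa(1+MD)/D)$. The total number of trajectories is
$$O\Big(\frac SmN+\frac SqN'+SN_F\Big)=\tilde O\Big(\frac{\kappa^2}{\varepsilon^2}\Big(\frac dD+D+MD^2\Big)+\frac{\kappa^3}{\varepsilon}\Big).$$
The choice of $D$ and the condition $\varepsilon\le1/\kappa$ give the stated bound. ∎

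## E The Hard Landscape

From here on, auxiliary notation is independent of Section 3 and Apps. C–D, and $C$ denotes absolute constants.

The landscape is the expected value of a randomized $K$-bit counter. Setting a bit requires a secret key. The only hint on offer concerns the key of the lowest unset bit, and setting a bit changes the keys of all lower bits.

### E.1 Ingredients

Fix integers $K,n\ge100$ and put
$$\omega_0=\tfrac1{700},\quad L=1600K/\omega_0,\quad\ell_k=2^kL,\quad T_k=20k\ell_k,\quad t_k=T_k-T_{k-1},\quad T=T_K.$$
Note that $t_k=T_{k-1}+20\ell_k$. Fix also an integer $U\ge T$.

**Cones.** By Hoeffding's inequality and greedy selection, there is a set $Z\subset\{\pm n^{-1/2}\}^n$ with $|Z|\ge e^{n/128}$ and pairwise inner products at most $1/8$. For $z\in Z$ and $x\in\mathbb R^n$, let
$$c_z(x)=\langle z,x\rangle-\tfrac34\|x\|.$$
The cones $\{c_z>0\}$ are disjoint, because $\|z+z'\|\le3/2$ for $z\ne z'$.

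**Ramps.** Let $\vartheta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. Define
$$\alpha_k(c)=\frac1{\ell_k}\int_{-\infty}^c\vartheta(t-1)\,\vartheta(\ell_k+2-t)\,dt .$$
This function is $0$ for $c\le1$, has slope $1/\ell_k$ on $[2,\ell_k+1]$, and is $1$ for $c\ge\ell_k+2$. Moreover,
$$|\alpha_k'|+|\alpha_k''|\le C\log^4U\cdot\big(\min\{\alpha_k,1-\alpha_k\}+1/U\big).\tag{10}$$
By symmetry it suffices to check (10) on the left half of the ramp. Put $t=c-1$. For $t\in(0,\frac12]$ we have $\vartheta(t)+\vartheta'(t)\le Ct^{-2}e^{-1/t}$, and there are three cases.

- If $t\le1/(2\log U)$, this quantity is at most $C/U$.
- If $1/(2\log U)\le t\le\frac12$, compare it with $\int_0^t\vartheta\ge t^2\vartheta(t-t^2)\ge t^2e^{-1/t}/C$.
- If $t\ge\frac12$, then $\alpha_k\ge1/(C\ell_k)$, and both derivatives are at most $C/\ell_k$.

**Hints.** Let $X:\mathbb R^n\to\mathbb R^n$ be a smooth radial map with $X(x)=x/420$ for $\|x\|\le41$. We choose it so that $\|X\|\le1/10$, $\|DX\|\le1/420$ and $\|D^2X\|\le C$ everywhere. Let $y\in\{\pm1\}^n$ have independent entries with mean vector $X(x)$, and set
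$$\Gamma(x;z)=\mathbb E\sin\langle z,y\rangle=\cos^n(n^{-1/2})\,\operatorname{Im}\prod_j(1+\mathrm iX_j\tan z_j).$$
The derivative with respect to $X_j$ is
$$\cos^n(n^{-1/2})\,\tan z_j\,\operatorname{Re}\prod_{l\ne j}(1+\mathrm iX_l\tan z_l).$$
Here $\cos^n(n^{-1/2})\in[0.605,0.607]$ and $\tan z_j/z_j\in[1,1.004]$. The product has modulus in $[1,1.001]$ and argument at most $0.101$ in absolute value. So the derivative divided by $z_j$ lies in $[0.6,0.62]$, and
$$\|\nabla\Gamma\|\le2\omega_0\ \text{ everywhere},\qquad\|\nabla\Gamma-\omega_0z\|\le\omega_0/20\ \text{ for }\|x\|\le41.\tag{11}$$
The second partial derivatives in $X$ are $O(1/n)$, so $\|\nabla^2\Gamma\|\le C$.

**Penalty.** Let
$$\Phi(x)=1+\int_0^{\|x\|}\vartheta(t-40)\,\vartheta(2T+1-t)\,dt\in[1,2T].$$
Its radial slope lies in $[0,1]$. It is $0$ for $\|x\|\le40$ and $1$ for $41\le\|x\|\le2T$.

### E.2 The Counter

A *secret* is a list of keys $\mathbf z=(z_1,\dots,z_{2^K-1})$ from $Z$. Given $x=(x_1,\dots,x_K)\in(\mathbb R^n)^K$, draw bits $\beta_K,\dots,\beta_1$ in this order, with
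$$i_k=2^{k-1}+\sum_{j>k}2^{j-1}\beta_j,\qquad\Pr(\beta_k=1\mid\beta_{>k})=\frac1U+\Big(1-\frac1U\Big)^2\alpha_k\big(c_{z_{i_k}}(x_k)\big).\tag{12}$$
Each key index can occur at exactly one level $k$. Let $k_0$ be the lowest level whose bit is zero, and define
$$f_{\mathbf z}(x)=\mathbb E\Big[\sum_kt_k\beta_k+\Gamma(x_{k_0};z_{i_{k_0}})\Big]-\sum_k\Phi(x_k).$$
The hint term is omitted when all bits are one. We call $z_{2^{K-1}}$ the *root key*.

**Lemma E.1.** *Let $f=f_{\mathbf z}$ and $c_0=\omega_0/10$.*

1. *$\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $CK^4$.*
2. *$f\le T$ and $f(0)\ge-K-1$. If $x_K$ is outside the cone of the root key, then $f(x)\le T/2$.*
3. *If $f(0)\le f(x)<0.96\,T$, then $\|\nabla f(x)\|\ge c_0$.*

*Proof.* (1) The term $t_k\Pr(\beta_k=1)$ involves only the conditional probabilities at levels $j\ge k$. Their first two derivatives are $O(1/\ell_j)$, while $t_k\le20K\ell_k$. So each block of the gradient or Hessian of this term is $O(K)$. For the hint and penalty terms each block is $O(1)$. Summing over terms and blocks gives the claim.

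(2) The quantity in brackets lies in $[-1,T]$, and $\Phi\ge\Phi(0)=1$. Outside the root cone we have $\Pr(\beta_K=1)=1/U$, so $f\le T_{K-1}+2\le T/2$.

(3) Suppose that $f(x)\ge f(0)$ and $\|\nabla f(x)\|<c_0$. The first condition gives $\Phi(x_k)\le T+2$, and hence $\|x_k\|\le2T$ for all $k$.

Conditioning on the higher bits, we can write $\nabla_{x_k}f=\mathbb E[V_k]$, where
$$V_k=\lambda\nabla c_z(x_k)+g\nabla\Gamma(x_k;z)-\nabla\Phi(x_k).$$
Here $z=z_{i_k}$, $g=\Pr(k_0=k\mid\beta_{>k})$, and $\lambda=D_k(1-1/U)^2\alpha_k'(c_z(x_k))$. The number $D_k$ is the difference between the conditional means of the bracket given $\beta_k=1$ and given $\beta_k=0$. It satisfies
$$20\ell_k-2=t_k-T_{k-1}-2\le D_k\le T_k+2.$$
For $x_k\ne0$, put $\hat x=x_k/\|x_k\|$ and $u=\langle z,\hat x\rangle$, so that $\nabla c_z=z-\frac34\hat x$. It follows that $\lambda\ge0$ and $\|V_k+\nabla\Phi(x_k)\|\le40K$. When $|u|<1$, let $\hat v$ be the unit vector along $z-u\hat x$. We need three facts.

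- **(a)** *If $c_z(x_k)\in[2,\ell_k+1]$, then $\|V_k\|\ge1$.* Indeed, $\lambda\ge16$ and $\|\nabla c_z\|\ge\frac14$, while the other two terms have total norm at most $1+2\omega_0$.
- **(b)** *If $\|x_k\|\ge41$, and either $\lambda=0$ or $u\le0.8$, then $\|V_k\|\ge\frac12$.* Here $\nabla\Phi=\hat x$, so the case $\lambda=0$ follows from (11). If $\lambda>0$, then $u\in(0.75,0.8]$, and
$$\langle\hat v-\hat x,V_k\rangle\ge\lambda\big(\sqrt{1-u^2}-u+\tfrac34\big)+1-3\omega_0\ge1-3\omega_0 .$$
- **(c)** *If $c_z(x_k)<2$ and $g\ge\frac12$, then $\|V_k\|\ge\omega_0/4$.* Note that $\|x_k\|>40$ forces $u<0.8$, so (b) covers $\|x_k\|\ge41$. If $\|x_k\|\le40$, or if $\|x_k\|\le41$ and $u\le0$, then (11) gives $\langle z,V_k\rangle\ge0.95g\omega_0$. In the remaining case $0<u<0.8$, and $\langle\hat v,V_k\rangle\ge0.55g\omega_0$.

Define a deterministic string $\beta^*$ from the top down, setting $\beta_k^*=1$ exactly when $c_z(x_k)\ge2$ for the key $z$ selected by $\beta^*_{>k}$. Let $V_k^*$ be the value of $V_k$ along this string. We claim that at every level
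$$\|V_k^*\|\le\omega_0/5\qquad\text{and}\qquad c_z(x_k)\notin[2,\ell_k+1].$$

Assume the claim above level $k$. By (12),
$$\Pr(\beta_{>k}\ne\beta^*_{>k})\le\sum_{j>k}\Big(\frac1{\ell_j}+\frac1U\Big)\le\frac2L .$$
Therefore $\|V_k^*\|\le c_0+160K/L=\omega_0/5$, and (a) completes the induction. The same sum shows that $\Pr(\beta\ne\beta^*)\le2/L$.

If $\beta^*$ had a zero, then $g\ge\frac12$ at its lowest zero, which contradicts (c). So $\beta^*$ consists of ones. If $\|x_k\|>20(\ell_k+2)$, then either $\lambda=0$ or $u<0.8$, which contradicts (b). Since $20\sum_k\ell_k\le2T/K$, we conclude that
$$f(x)\ge(1-2/L)T-1-\sum_k(20\ell_k+41)\ge0.96\,T.\qquad∎$$

## F Proof of Theorem 4.5

### F.1 The MDPs and the Policy Class

Let $U=\lceil(\kappa/\varepsilon)^{10}\rceil$, and let $\Lambda$ be a sufficiently large absolute power of $\log(\kappa/\varepsilon)$, fixed before $C_0$. Set
$$\varrho=\Lambda\sqrt d,\qquad p=\frac{17\varrho^2}{\kappa},\qquad K=\text{the largest integer for which }T\le\frac{c_0^2\kappa}{11\Lambda^3\sqrt d}.\tag{13}$$
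Let $n=\lfloor d/K\rfloor$ and $\varsigma=32\varepsilon/(pT)$. For large $C_0$, condition (6) ensures
$$p\le1,\quad100\le K\le\log_2\kappa,\quad n\ge100,\quad T\le U,\quad|Z|\ge U^2,\quad5KT\varsigma\le\tfrac12.\tag{14}$$
By maximality, $T$ is within a factor $8$ of its bound in (13).

Put $x=\theta/\varrho$ and $\theta^0=0$. The first $Kn$ coordinates of $x$ form the blocks $x_1,\dots,x_K$. There is one MDP for each secret $\mathbf z$, and the policy class does not depend on $\mathbf z$. Unspecified rewards are zero, and unspecified transitions lead to an absorbing state with zero reward. A common action space is obtained by taking the product of the action sets below, with unused components drawn uniformly.

**The initial state $s_0$.** The actions are *go*, *quit*, and a pair $(\boldsymbol\zeta,\pm)$ for each possible secret $\boldsymbol\zeta$.

- The actions $(\mathbf z,\pm)$ earn $\pm(b/2+15\varepsilon)$.
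- The action $(\mathbf z,+)$ leads to an absorbing *bonus state*. That state has two actions with rewards $\pm b/2$, and every $\pi_\theta$ is uniform there.
- The action *go* leads with probability $p$ to a uniformly random *table state*.

The policy at $s_0$ is
$$\pi_\theta(\textit{go}\,|s_0)=0.99,\qquad\pi_\theta(\boldsymbol\zeta,\pm|s_0)=\delta_0\exp\big(\sqrt d\,f_{\boldsymbol\zeta}(x)\big),$$
and *quit* receives the remaining mass. Since $f_{\boldsymbol\zeta}\le T$, we can fix $\delta_0>0$ so that the pairs always have total mass at most $1/(1000\kappa)$.

**Table states.** A table state is a list of functions $h_1,\dots,h_K:Z\to[U]$. An action has the following components, which $\pi_\theta$ draws independently.

- A label $a_k\in[U]$ for each $k$. If $x_k$ lies in the cone of some $\zeta\in Z$, then with probability $(1-1/U)\alpha_k(c_\zeta(x_k))$ the policy sets $a_k=h_k(\zeta)$. In all other cases it draws $a_k$ uniformly.
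- A vector $y_k\in\{\pm1\}^n$ for each $k$, with independent entries and mean $X(x_k)$.
- A bit $e_k\in\{0,1\}$ for each $k$, with mean $\Phi(x_k)/(4T)$.
- Two signs for each of the $d$ coordinates $x^{(j)}$, with means $\frac12\cos x^{(j)}$ and $\frac12\sin x^{(j)}$. The environment ignores these.

The environment computes $\beta_k=\mathbf 1\{a_k=h_k(z_{i_k})\}$ from $k=K$ down to $1$, with $i_k$ as in (12). It then forms
$$Y=\sum_kt_k\beta_k+\sin\langle z_{i_{k_0}},y_{k_0}\rangle-4T\sum_ke_k,$$
omitting the sine if all bits are one. Finally it moves to one of two absorbing states with reward $\pm1$ per step, where the sign has mean $\varsigma Y$. By (14), $|\varsigma Y|\le\frac12$.

**Values.** Under $\pi_\theta$, averaged over the tables, the bits have the law (12). Hence $\mathbb EY=f_{\mathbf z}(x)$. The contributions of $(\mathbf z,+)$ and $(\mathbf z,-)$ cancel, so
$$J(\theta)=0.99\cdot\frac p2\,\varsigma f_{\mathbf z}(x)=\frac{15.84\,\varepsilon}{T}f_{\mathbf z}(x).\tag{15}$$
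Since $Y\le T$, no policy earns more than $16\varepsilon$ from *go*. As $b\ge\varepsilon$, it is optimal to play $(\mathbf z,+)$ and then collect $b/2$ forever. Thus
$$J^\star=b+15\varepsilon.\tag{16}$$

### F.2 Verifying the Assumptions

**Assumption 2.2.** We first differentiate with respect to $x$. By (10), the log-probabilities of the labels have first two derivatives bounded by $C\log^8U$. For $y_k$, for $e_k$, and for the ignored signs, the corresponding bounds are $C\sqrt n$, $C$ and $C\sqrt d$. So at a table state the gradient and Hessian of $\log\pi_\theta$ have norm at most $\Lambda\sqrt d$.

By Lemma E.1(1), $\|\nabla f_{\boldsymbol\zeta}\|$ and $\|\nabla^2f_{\boldsymbol\zeta}\|$ are at most $\Lambda$. The same bound $\Lambda\sqrt d$ therefore holds for the actions $(\boldsymbol\zeta,\pm)$.

With respect to $\theta$, these scores are at most $1$ and these Hessians are at most $1/\varrho\le d^{-1/2}$. For *quit*, both are at most $1/\kappa$, by the choice of $\delta_0$.

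**Assumption 2.1.** At a table state, the Fisher matrices of the independent components add. With respect to $x$, the ignored signs contribute a matrix between $I/4$ and $I/3$. The vectors $y_k$ together contribute at most $I$, and the labels and bits contribute at most $C\log^{16}U\cdot I$. The total lies between $I/4$ and $\Lambda I$.

The table states have visitation mass $0.99p/4$, and $s_0$ contributes at most $I/(2\kappa)$ to $F(\theta)$. By (13),
$$\frac1\kappa I\preceq F(\theta)\preceq\frac{5\Lambda}\kappa I.\tag{17}$$

**Assumptions 4.1 and 4.2.** The measure $\nu^\star$ puts mass $\frac12$ on the better bonus action, where $\mathcal E_\theta=b/2$. It puts mass $\frac12$ on $(s_0,(\mathbf z,+))$, where
$$\mathcal E_\theta=\frac b2+15\varepsilon-J(\theta)-\Xi,\qquad\Xi=\frac{7.92\,\varepsilon}{\Lambda^2\sqrt d\,T}\,\nabla f_{\mathbf z}^\top F(\theta)^{-1}\nabla f_{\mathbf z}\ge0.$$
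So Assumption 4.1 amounts to $\Xi\ge15\varepsilon-J(\theta)$ on the superlevel set.

This is immediate if $J(\theta)\ge15\varepsilon$. Otherwise $f_{\mathbf z}(0)\le f_{\mathbf z}(x)<0.96T$ by (15). Lemma E.1(3), (13) and (17) then give $\Xi\ge17\varepsilon$, which suffices because $J(\theta)\ge J(0)\ge-\varepsilon$.

In the other direction, $\|\nabla f_{\mathbf z}\|\le\Lambda$ and (17) give $\Xi\le C\Lambda^3\varepsilon$. If $b\ge\iota\varepsilon$, then $\Xi\le b-\varepsilon$. Since $J(\theta)\le16\varepsilon$, we get $|\mathcal E_\theta|\le b/2$ on the support of $\nu^\star$, which implies Assumption 4.2.

### F.3 Bounding the Information

**Lemma F.1.** *Let $\mathbf z$ be uniform and let (14) hold. Suppose that an algorithm samples at most*
$$N\le\min\Big\{\frac{2^K\log|Z|}{32\,p\,\varsigma^2},\ \frac{\kappa^3}{\varepsilon^2}\Big\}$$
*trajectories. Then the block $x_K$ of its output lies in the cone of the root key with probability at most $\frac12$.*

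*Proof.* We reveal $\beta$ to the algorithm after each visit to a table state, which can only help it. Say that an episode *touches* key $i$ if $a_k=h_k(z_i)$ at the level $k$ of that key, or if the action at $s_0$ names a secret whose $i$-th key is $z_i$. Say that it *shows hint $i$* if $i_{k_0}=i$.

Append one more episode, in which the algorithm names a secret whose root key corresponds to the cone containing its output block $x_K$, if there is such a cone. It suffices to bound the probability that the root key is touched in these $N+1$ episodes.

Let $n_0=\log|Z|/(4\varsigma^2)$. Let $E_i$ be the event that key $i$ is touched, and that hint $i$ was shown at most $n_0$ times before the first touch.

*Bounding $\Pr(E_i)$.* Fix all keys other than $z_i$. Let $\mathbb Q$ be the law of the history in a modified environment, in which the test of key $i$ always fails, hint $i$ is replaced by zero, and every named secret is treated as wrong. This law does not depend on $z_i$.

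Fix an episode. Take the true law of the preceding history when $z_i=\zeta$, and restrict it to histories in which key $i$ is untouched and hint $i$ was shown at most $n_0$ times. Let $\mathcal L(\zeta)$ be the density of this measure with respect to $\mathbb Q$.

On such histories the two environments differ only in the mean of the final sign, and only when hint $i$ is shown. The two means differ by at most $\varsigma$ and lie in $[-\frac12,\frac12]$. So each such likelihood ratio has conditional second moment at most $1+2\varsigma^2$ under $\mathbb Q$. Iterating over at most $n_0$ of them gives
$$\mathbb E_{\mathbb Q}\mathcal L(\zeta)\le1,\qquad\mathbb E_{\mathbb Q}\mathcal L(\zeta)^2\le e^{2\varsigma^2n_0}=|Z|^{1/2}.$$

Draw the table $h$ of the current episode at the relevant level in advance. It is independent of the preceding history. Whether the algorithm submits a label or names a secret, the probability that $E_i$ occurs with its first touch in this episode is at most
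$$\frac1{|Z|}\,\mathbb E\max_{a\in[U]}\sum_{\zeta:h(\zeta)=a}\mathcal L(\zeta)\le\frac1{|Z|}\,\mathbb E_{\mathbb Q}\Big[\frac1U\Big(\sum_\zeta\mathcal L(\zeta)\Big)^2+\sum_\zeta\mathcal L(\zeta)^2\Big]^{1/2}\le U^{-1/2}+|Z|^{-1/4}.$$
The first inequality bounds the maximum by the Euclidean norm and then averages over $h$, as in the leftover hash lemma [22]. Since $2^K(N+1)\le(\kappa/\varepsilon)^4$, summing over episodes and keys gives $\Pr(\bigcup_iE_i)\le\frac14$.

*Counting visits.* An episode shows hint $i$ exactly when the counter $\sum_k2^{k-1}\beta_k$ equals $i-1$. If $i\ge2$, the lowest set bit of that counter was tested against key $i-1$, so the episode touches key $i-1$.

Suppose that the root key is touched and no $E_i$ occurs. By downward induction, each of the hints $2^{K-1},\dots,1$ was shown more than $n_0$ times. This takes more than $2^{K-1}n_0$ visits to table states. The expected number of visits is at most $pN\le2^{K-1}n_0/4$, so by Markov's inequality this event has probability at most $\frac14$. ∎

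### F.4 Completing the Proof

By (13), we have $2^K=\tilde\Omega(\kappa/\sqrt d)$ and $\log|Z|=\tilde\Omega(d)$. Also
$$\frac1{p\varsigma^2}=\frac{pT^2}{1024\,\varepsilon^2}=\tilde\Omega\Big(\frac\kappa{\varepsilon^2}\Big).$$
So for large $C_0$, Lemma F.1 applies to every $N\le\sqrt d\,\kappa^2/(\iota\varepsilon^2)$.

By (15) and Lemma E.1(2), $J(\theta_{\rm out})\le16\varepsilon$ always, and $J(\theta_{\rm out})\le8\varepsilon$ outside the root cone. Hence $\mathbb E[J(\theta_{\rm out})]\le12\varepsilon$ on average over $\mathbf z$, and therefore for some $\mathbf z$. With (16), the expected gap is at least $b+3\varepsilon$. ∎

## G Proof of Theorem 4.6

Use the construction of App. F.1 with two changes: take $p=1$, and let $K$ be the largest integer for which $T\le c_0\kappa/(2\varrho)$.

Conditions (14), formulas (15) and (16), and Assumption 2.2 hold as before. Assumption 2.1 holds because $F(\theta)\succeq I/(17\varrho^2)\succeq I/\kappa$.

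Inequality (4) is immediate when $J(\theta)\ge15\varepsilon$. At every other point of the superlevel set, Lemma E.1(3) gives
$$\kappa\|\nabla J(\theta)\|\ge\frac{15.84\,\varepsilon\,\kappa\,c_0}{T\varrho}\ge16\varepsilon\ge J^\star-J(\theta)-b.$$

Finally,
$$\frac{2^K\log|Z|}{p\varsigma^2}=\tilde\Omega\Big(\frac{\kappa}{\sqrt d}\cdot d\cdot\frac{\kappa^2}{d\,\varepsilon^2}\Big)=\tilde\Omega\Big(\frac{\kappa^3}{\sqrt d\,\varepsilon^2}\Big).$$
Lemma F.1 and the argument of App. F.4 complete the proof. ∎
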